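# TASKS MATTER: SHARP LIMITS ON MULTI-TASK RESCUE IN ONE-HEAD LORA MERGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A triple of LoRA adapters is rescued if it meets every task constraint although one of its pairs does not. A recent softmax construction rescues three quarters of all triples on one task. We determine how far this fraction can rise with $T$ tasks. Our model is one attention head with query-only updates, and each task is an input with one distracting token that must be classified correctly. Updates may be averaged, or summed when the base scores no useful token below the distractor. If the useful keys of each task are collinear, as in that construction, the optimal rescue probability is exactly $1-4^{-T}$, and we characterize the finitely supported optimizers. For unrestricted keys, the supremum is one minus the $(T+1)$-color Ramsey multiplicity of triangles, and rank-one updates to a head of dimension eight suffice. For summed merges in any linearized model with $T$ margin constraints and feasible base and singletons, the supremum is only $1-(1+o(1))/\sqrt{8T}$. In each class we also find the largest bank whose triples can all be rescued. These extremal results do not predict frequencies in trained banks.

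## 1 INTRODUCTION

Low-rank adapters (Hu et al., 2022) are commonly merged by adding or averaging their updates (Ilharco et al., 2023; Wortsman et al., 2022). Anonymous (2026) observed that a third adapter can repair a pair that breaks a task cap, and named this event a rescue. Their main construction is an exact softmax classifier with two adapter types, in which three quarters of all triples are asymptotically rescued. That construction has one task, whereas their audits impose eight caps at once. They give no upper bound on abundance.

Extra tasks act in two directions. A pair has more ways to fail, but the triple has more conditions to pass. We ask how abundant rescue can be once both effects are counted.

Consider two tasks. Two copies of the two-type classifier, with one adapter type for each pair of signs, give rescue probability $15/16$. Two tasks with five useful tokens each give $24/25$. We show that the first value is optimal for the original classifier and that the second is optimal in our whole model. For one task, both classes have ceiling $3/4$, which is only Goodman's inequality combined with convexity. Our subject is $T\ge2$, where the geometry of the keys decides the answer.

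All softmax results below use query-only updates and one distracting token per task. For summed merges they assume that the base scores every useful token at least as high as the distractor. The classifier of Anonymous (2026) satisfies these conditions.

**An exact ceiling for scalar preferences.** If each task has collinear useful keys, every adapter distribution leaves at least a $4^{-T}$ fraction of triples unrescued (Theorem 1). The bound is attained. Every finitely supported optimizer has $2^T$ equally likely classes, with conflicts exactly between classes. The proof rests on a multicolor version of Goodman's inequality (Theorem 4).

**A polynomial barrier for linearized models.** With $T$ affine margin constraints, summed merges, and feasible base and singletons, the least unrescued fraction is $(1+o(1))/\sqrt{8T}$ (Theorem 2). Rescuing all but an $\varepsilon$ fraction therefore takes about $1/(8\varepsilon^2)$ affine constraints. Softmax with two useful tokens needs only $\lceil\log_4(1/\varepsilon)\rceil$ tasks.

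**The full range of one head.** Without collinearity, maximizing rescue is equivalent, at every bank size, to minimizing monochromatic triangles in $T+1$ colors (Theorem 3). Head dimension eight suffices if the number of tokens may grow.

Table 1: Optimal rescue with $T$ tasks, under the assumptions of Theorems 2, 1, and 3, respectively. Here $c_r$ and $R_r(3)$ are the $r$-color Ramsey multiplicity and Ramsey number of a triangle.

| Task class | Infimum of unrescued probability | Largest fully rescued bank |
|---|---|---|
| Affine margins | $(1+o(1))/\sqrt{8T}$ | $1+\lfloor\sqrt{4T+3}\rfloor$ |
| Softmax, collinear useful keys | $4^{-T}$ | $2^{T+1}$ |
| Softmax, unrestricted keys | $c_{T+1}$ | $R_{T+1}(3)-1$ |

## 2 Related work

**Context dependence in merging.** The closest work is Anonymous (2026). We take from it the definition of rescue, the softmax classifier, its rank-one realization, and the two-type example. It proves lower bounds on abundance and shows that the tangent of its classifier has no rescue when all distracting drifts are positive. Theorem 2 gives a quantitative limit for tangent models (Ortiz-Jimenez et al., 2023) of any architecture. Ding (2026) studies the opposite transition, in which individually benign adapters become harmful together.

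**Ramsey multiplicity.** Goodman (1959) proved $c_2=1/4$. Flag-algebra computations give $c_3=1/25$ (Cummings et al., 2013) and $c_4=1/256$ (Kiem et al., 2023). We know of no exact value for more colors. These theorems do not yield Theorem 1, because $c_{T+1}<4^{-T}$ already for $T=2$.

**Vector sums and convex position.** Katona (1977) derived inequalities for sums of iid vectors from extremal graph theory; see also Alon and Yuster (1995) and Li and Madiman (2016). We follow that approach to compare pair and triple sums under several constraints. Our general construction uses the squared-polynomial argument for neighborly polytopes (Gale, 1963). Halman et al. (2007) study the related problem of placing the edge midpoints of a graph in convex position.

## 3 Rescue under several tasks

An adapter is a vector in a finite-dimensional Euclidean space $V$. A task has $m$ useful tokens of value $+1$ and one distracting token of value $-1$. Attention scores are affine in a query-only update $u$ of any rank. The ratio of useful to distracting attention is therefore

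$$F(u)=\sum_{j=1}^{m}\exp\big(\beta_j+\langle k_j,u\rangle\big),\tag{1}$$

where the base scores $\beta_j$ and effective keys $k_j$ are measured relative to the distractor. The task *passes* exactly when $F(u)>1$. Given tasks $F_1,\dots,F_T$, each with its own parameters, an update is *feasible* if all of them pass.

Every such system is realized by one head with rank-one updates. Take query space $\mathbb R\oplus V$, input $e_0=(1,0)$, base projection $e_0e_0^\top$, and updates $(0,u_i)^\top e_0^\top$. Each task is a context with useful keys $(\beta_j,k_j)$ and distracting key zero. The attention scale is absorbed into the keys.

**Definition 1** (Task geometry). The *preference dimension* of a task is the dimension of the affine hull of its $k_j$. The task is *scalar* if this dimension is at most one. It is *aligned* if every $\beta_j\ge0$.

The classifier of Anonymous (2026) is

$$F(h,a)=e^{3/2-h}\cosh a.\tag{2}$$

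It has two useful tokens with $\beta_j=3/2-\log2>0$, so it is scalar and aligned. Neither property restricts the adapters.

The *summed* merge of a coalition $S$ is $\sum_{i\in S}u_i$. Its *averaged* merge is $\frac{2}{|S|}\sum_{i\in S}u_i$. The factor two makes the rules agree on pairs, and any other fixed scale can be absorbed into the adapters. We call a system *regular* if it uses averaging, or if it uses summation and all tasks are aligned.

**Definition 2** (Rescue probability). A triple is rescued if it is feasible and at least one of its three pairs is infeasible. For a Borel law $\mu$ on $V$, let $\rho(\mu)$ be the probability that three independent draws form a rescued triple. For a bank of $n\ge3$ adapters, let $N$ count the rescued triples of distinct indices. The bank is *fully rescued* if $N=\binom n3$.

An iid bank has $\mathbb EN=\rho(\mu)\binom n3$. A fixed bank with empirical law $\mu$ has $N\le\rho(\mu)n^3/6$. Bounds on $\rho$ thus apply to random and deterministic banks alike.

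### 3.1 The exact ceiling for scalar preferences

**Theorem 1** (Optimal rescue with scalar tasks). *In every regular system of $T\ge1$ scalar tasks, every adapter law satisfies*

$$\boxed{\rho(\mu)\le1-4^{-T}.}\tag{3}$$

*Moreover:*

1. *A finitely supported law attains (3) if and only if its support splits into $2^T$ classes of equal mass with the following properties: a pair is infeasible exactly when it meets two classes, and every triple meeting at least two classes is feasible.*
2. *A fully rescued bank has at most $2^{T+1}$ adapters.*
3. *Both bounds are attained by $T$ copies of (2), with feasible base and singletons.*

*Proof sketch.* Fix a pair that fails a task. The adapters that repair this failure split into two sets, and no pair within either set fails that task. If the two sets miss much probability, then many triples fail outright. Otherwise we recurse within each set on the other $T-1$ tasks, at the cost of a factor four. Starting from the task that fails most often makes the outright failures pay for all the missed probability. Appendix A gives the complete proof.

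### 3.2 The cost of linearization

Linearize any network at a base that has $T$ positive classification margins. After normalization, constraint $t$ holds exactly when $\ell_t(u)<1$ for a linear form $\ell_t$. We call such constraints *affine*. They also arise from (1) with a single useful token.

**Theorem 2** (Optimal rescue with affine margins). *Consider summed merges under $T$ affine constraints, and assume that every singleton is feasible. For $T\ge2$,*

$$\rho(\mu)\le1-\frac1{\sqrt{8T}}.\tag{4}$$

*There are such systems with $1-\rho(\mu)=(1+o(1))/\sqrt{8T}$ as $T\to\infty$. For every $T\ge1$, the largest fully rescued bank has $1+\lfloor\sqrt{4T+3}\rfloor$ adapters.*

*Proof sketch.* Both members of a failing pair must reduce the violated margin, and no third adapter that reduces it can help. A constraint failed by an $\alpha$ fraction of pairs therefore fails on at least an $\alpha^{3/2}$ fraction of triples. Abundant rescue requires about half of all pairs to fail. The lines of two finite affine planes distribute these failures with asymptotically no waste. Appendix B gives the complete proof.

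### 3.3 Richer keys reach the Ramsey limit

Let $M_r(n)$ be the least number of monochromatic triangles in an $r$-coloring of the edges of $K_n$. The ratio $M_r(n)/\binom n3$ is nondecreasing by averaging, and $c_r$ denotes its limit. The Ramsey number $R_r(3)$ is the least $n$ with $M_r(n)>0$.

**Theorem 3** (Optimal rescue with unrestricted keys). *For $T\ge1$ and $n\ge3$, the maximum over regular $T$-task systems and banks of size $n$ is*

$$\boxed{\max N=\binom n3-M_{T+1}(n).}\tag{5}$$

*Under either merge rule, it is attained with feasible base and singletons by rank-one updates to a head of dimension eight. The tasks can be aligned, with preference dimension at most six and at most $n^3$ useful tokens each. Consequently $\sup\rho=1-c_{T+1}$, and the largest fully rescued bank has $R_{T+1}(3)-1$ adapters.*

*Proof sketch.* Color each pair by a task that it fails, with one extra color for feasible pairs. Convexity prevents a monochromatic triangle from being rescued. Conversely, put the adapters on a moment curve. A polynomial key can then pass one prescribed triple while scoring every pair of the task's color negatively. Appendix C gives the complete proof.

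The suprema for two and three tasks are thus $24/25$ and $255/256$. In general $c_{T+1}\le(R_T(3)-1)^{-2}$ (Fox, 2008), and $R_T(3)^{1/T}\to\infty$ (OpenAI, 2026; see also Steiner, 2026). Hence the unrescued fraction can decay faster than every exponential in $T$.

## 4 Consequences and boundary cases

Appendix D proves the three statements below. The first shows that superexponential decay needs growing contexts under summation.

**Proposition 1** (Token budget). *For summed merges and $T$ aligned tasks with at most $m\ge2$ useful tokens each, $1-\rho(\mu)\ge\frac14m^{-2(T-1)}$.*

A rescue direction singles out the failing pair. Let $\rho_\to(\mu)$ be the probability that the first two draws are infeasible and the triple is feasible.

**Proposition 2** (Directions). *Every regular system of $T$ scalar tasks has $\rho_\to(\mu)\le1-2^{-T-2}$. The construction in Theorem 1 has $\rho_\to(\mu)=1-2^{-T}$.*

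So far every input must be correct. Call an acceptance rule *monotone* if it depends only on the set of failed inputs, and shrinking that set preserves acceptance. Any collection of error-rate caps on the $T$ inputs is monotone.

**Proposition 3** (Caps that tolerate errors). *For summed merges and $T$ aligned scalar inputs, define feasibility by any monotone rule. Then $\rho(\mu)\le1-9^{-T}$.*

**Alignment cannot be dropped under summation.** Take $F(u)=0.9\cosh(u-2)$ on $\mathbb R$ and let every adapter equal one. Every pair fails and every triple passes. This rescue comes from the total update size alone, and averaging removes it.

## 5 LIMITATIONS AND CONCLUSION

In regular systems, taking products of the two-type mechanism is optimal for scalar preferences with any number of tasks. Richer keys improve on it, up to a limit given exactly by Ramsey multiplicity. Linearized models with feasible singletons approach universal rescue only at a polynomial rate.

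The softmax bounds do not cover several distractors, key or value updates, multiple layers, or general rank truncation. They therefore do not constrain the CLIP audits of Anonymous (2026). The parameter $T$ counts inputs or margin constraints, so the ceilings are close to one for large evaluation sets. The exact optimum for preference dimensions two through five remains open for general $T$. We do not claim that Propositions 1–3 have optimal constants.

## A Proof of the scalar ceiling

Throughout, $X,Y,Z$ are independent with law $\mu$. Write $x\sim_t y$ if $F_t(x+y)\le1$, and call this a *conflict*. A set is *$t$-independent* if no $x,y$ in it satisfy $x\sim_t y$, including the case $x=y$. We omit $t$ when the task is fixed.

### A.1 Geometry of one task

**Lemma 1** (Convexity and alignment). *(a) If all three pairs of $(x,y,z)$ conflict on a task, their averaged merge fails it. (b) For an aligned task, $F(u)>1$ implies $F(2u/3)>1$.*

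*Proof.* The point $\frac23(x+y+z)$ is the mean of the three pair sums, and $F$ is convex. This proves (a). For (b), use $\beta_j\ge0$ and then subadditivity of $r\mapsto r^{2/3}$:

$$F(2u/3)\ge\sum_j\exp\big(\beta_j+\langle k_j,u\rangle\big)^{2/3}\ge F(u)^{2/3}>1.\qquad\square$$

By (b), for aligned tasks every rescue or rescue direction under summation is also one under averaging. It therefore suffices to prove the upper bounds for regular systems under averaging.

A scalar task can be written as

$$F(u)=e^{-h(u)}\sum_j\exp\big(\beta_j+s_j\,a(u)\big),\tag{6}$$

with linear forms $h,a$ and real numbers $s_j$.

**Lemma 2** (Rescuers form two independent sets). *Let $x\sim y$ on a scalar task. Put $w=(x+y)/2$ and $R=\{z:F(\frac23(x+y+z))>1\}$. Then both*

$$\{z\in R:a(z)\ge a(w)\}\qquad\text{and}\qquad\{z\in R:a(z)<a(w)\}$$

*are independent.*

*Proof.* Let $\Phi=F(2w)\in(0,1]$. Give token $j$ probability $\exp(\beta_j+\langle k_j,2w\rangle)/\Phi$, and write $\mathbb E_j$ for the corresponding expectation. Define

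$$g_z(j)=\exp\big(\tfrac23\langle k_j,z-w\rangle\big).$$

Since $\frac23(x+y+z)=2w+\frac23(z-w)$, membership $z\in R$ means that $\mathbb E_jg_z>1/\Phi$.

By (6), $g_z(j)$ is a positive constant times $\exp(\frac23s_j\,a(z-w))$. If $z,z'$ lie in the same displayed set, then $g_z$ and $g_{z'}$ are monotone in $s_j$ in the same direction. Thus $(g_z(j)-g_z(l))(g_{z'}(j)-g_{z'}(l))\ge0$ for all $j,l$. Averaging over independent $j,l$ gives Chebyshev's association inequality,

$$\mathbb E_j[g_zg_{z'}]\ge\mathbb E_jg_z\cdot\mathbb E_jg_{z'}>\Phi^{-2}.$$

Jensen's inequality now yields

$$F(z+z')=\Phi\,\mathbb E_j\big[(g_zg_{z'})^{3/2}\big]\ge\Phi\big(\mathbb E_j[g_zg_{z'}]\big)^{3/2}>\Phi^{-2}\ge1.\qquad\square$$

### A.2 A multicolor Goodman inequality

We first recall two classical counts.

**Lemma 3** (Goodman). *For a symmetric measurable relation $\sim$, let $q=\Pr(X\not\sim Y)$ and $d(x)=\Pr(x\sim Y)$. Let $\tau_0$ and $\tau_3$ be the probabilities that none and all of the three pairs of $(X,Y,Z)$ are related. Then*

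$$\tau_0+\tau_3=1-3\,\mathbb E[d(X)(1-d(X))]\ge\tfrac14,\qquad\tau_0\ge q(2q-1).$$

*Proof.* A triple with both related and unrelated pairs has exactly two positions incident to one pair of each kind. Other triples have none. The expected number of such positions is $6\,\mathbb E[d(X)(1-d(X))]$, which gives the identity.

Let $A,B,C$ indicate that the three pairs are unrelated. Then $ABC\ge AB+AC-A$. Taking expectations gives $\tau_0\ge2\,\mathbb E(1-d(X))^2-q\ge2q^2-q$. □

**Theorem 4** (Multicolor inequality). *Let $\sim_1,\dots,\sim_T$ be symmetric measurable relations on a space $\Omega$, called conflicts. Let $B_1,\dots,B_T\subseteq\Omega^3$ be measurable, and let $\kappa\ge2$ be an integer. Suppose that for every $t$:*

- *(H1) A triple whose three pairs are $t$-conflicts belongs to $B_t$.*
- *(H2) If $x\sim_t y$, then $\{z:(x,y,z)\notin B_t\}$ is covered by $\kappa$ measurable $t$-independent sets.*

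*Call a triple unrescued if it has no conflict or belongs to some $B_t$. Under every law $\mu$, its probability $U$ satisfies*

$$U\ge\theta_T:=\tfrac14\kappa^{-2(T-1)}.$$

*Proof.* We induct on $T$, for all laws simultaneously. For $T=1$, (H1) and Lemma 3 give $U\ge\tau_0+\tau_3\ge1/4$.

Let $T\ge2$, and let $\alpha$ be the probability that $X,Y$ conflict on some task. If $\alpha<3/8$, apply Lemma 3 to the union of the relations. It gives

$$U\ge(1-\alpha)(1-2\alpha)>\tfrac5{32}>\theta_T.$$

Otherwise, since $4^T\ge8T$, some task $t$ has

$$\alpha_t:=\Pr(X\sim_tY)\ge\frac3{8T}\ge3\cdot4^{-T}\ge3\theta_T.\tag{7}$$

Let $A$ be the event that $X\sim_tY$ and $(X,Y,Z)\in B_t$. Its triples are unrescued. Write $\Pr(A)=\alpha_t\delta$, where $\delta\in[0,1]$. By averaging, some pair $x\sim_ty$ satisfies $\mu\{z:(x,y,z)\in B_t\}\le\delta$. By (H2), there are disjoint $t$-independent sets $I_1,\dots,I_\kappa$ of total mass at least $1-\delta$.

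Let $E_r$ be the event that $X,Y,Z\in I_r$ and that the triple is unrescued in the system without task $t$. Such a triple has no $t$-conflict, so it is also unrescued in the full system. For the same reason, $E_r$ is disjoint from $A$. The events $E_r$ are mutually disjoint.

If $\mu(I_r)>0$, apply the induction hypothesis to $\mu$ conditioned on $I_r$. This gives $\Pr(E_r)\ge\theta_{T-1}\mu(I_r)^3$, which is also true when $\mu(I_r)=0$. Convexity of the cube, (7), and $\theta_{T-1}=\kappa^2\theta_T$ now give

$$\begin{aligned}U&\ge\alpha_t\delta+\theta_{T-1}\sum_r\mu(I_r)^3\\&\ge\theta_T\big[3\delta+(1-\delta)^3\big]=\theta_T\big[1+\delta^2(3-\delta)\big]\ge\theta_T.\qquad\square\end{aligned}\tag{8}$$

To prove (3), let $B_t$ consist of the triples whose averaged merge fails task $t$. Lemma 1(a) gives (H1), and Lemma 2 gives (H2) with $\kappa=2$. Hence $1-\rho(\mu)\ge4^{-T}$.

### A.3 The equality case

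Let $\mu$ be finitely supported and attain (3). Equality under aligned summation forces equality under averaging. We first show, under averaging, that the support splits into $2^T$ conflict-free classes of equal mass.

**One task.** Equality in Lemma 3 makes $d(x)=1/2$ throughout the support. It also forces the following property:

(P) Every triple of support points with both a conflicting and a nonconflicting pair passes.

Put $C=\{v:F(2v)\le1\}$. This set is convex. A pair conflicts when its midpoint is in $C$, and a triple fails when its centroid is in $C$. By (6), membership depends only on the values of $a$ and $h$, and increasing $h$ preserves it.

No support point $v$ lies in $C$. Suppose one does. For any support point $x$, choose a support point $y\sim x$. The centroid of $(v,x,y)$ lies in $C$, so (P) forces $v\sim x$. Then $d(v)=1$, a contradiction. In particular, no support point conflicts with itself.

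Next suppose that support points $x,y,z$ conflict pairwise, with $a(x)\le a(y)\le a(z)$. Choose $\lambda\in[0,1]$ so that $y'=(1-\lambda)x+\lambda z$ has $a(y')=a(y)$. There are two cases.

- If $h(y)\ge h(y')$, note that $\frac{y+y'}2=(1-\lambda)\frac{x+y}2+\lambda\frac{y+z}2$ lies in $C$. Increasing $h$ gives $y\in C$, which was excluded.
- If $h(y)<h(y')$, then $\frac{x+y'}2$ and $\frac{y'+z}2$ lie in $C$. They have parameters $\lambda/2$ and $(1+\lambda)/2$ on the segment from $x$ to $z$. The interval between them contains $1/3$ or $2/3$. Thus $(x,x,z)$ or $(x,z,z)$ fails, contrary to (P).

The conflict graph is therefore triangle-free. The neighborhoods of the two ends of any edge are disjoint and independent, and each has mass $1/2$. They are the required classes.

**Several tasks.** For $T\ge2$, equality excludes the case $\alpha<3/8$ in Theorem 4. Equality in (8) forces $\delta=0$ and $\mu(I_1)=\mu(I_2)=1/2$. It also makes both conditional laws optimal for the other $T-1$ tasks. Induction splits each half into $2^{T-1}$ conflict-free classes of equal mass.

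**Conclusion.** Return to the given merge rule. Triples within a class are unrescued and have total probability $2^T8^{-T}=4^{-T}$. Every other triple of support points must therefore be rescued. For $x,y$ in different classes, rescue of $(x,x,y)$ shows that the pair $(x,y)$ is infeasible. This is the structure in part 1. Conversely, that structure gives $\rho=1-4^{-T}$ by the same count.

### A.4 Fully rescued banks

Take a fully rescued bank, and let $G_t$ be the graph of $t$-conflicts between distinct indices. Every averaged triple of distinct indices passes. By Lemma 1(a), $G_t$ has no triangle.

Suppose that $G_t$ has an odd cycle of length at least five. Order its vertices by $a$, breaking ties arbitrarily. Local maxima and minima cannot alternate around an odd cycle. Hence it has consecutive vertices $x,y,z$ with $a(x)\le a(y)\le a(z)$.

The cycle also has an edge disjoint from these three vertices. Apply Lemma 2 to that edge. All of $x,y,z$ lie in $R$, and $y$ lies in the same independent set as $x$ or $z$. This is a contradiction, so $G_t$ is bipartite.

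Intersecting the $T$ bipartitions gives at most $2^T$ conflict-free cells. Three indices in one cell would form an unrescued triple. Thus $n\le2^{T+1}$, which proves part 2.

### A.5 Attainment

Let $V=\mathbb R^{T+1}$ and $F_t(h,a_1,\dots,a_T)=e^{3/2-h}\cosh a_t$. Use the $2^T$ adapter types $(1,3\sigma)$ with $\sigma\in\{-1,1\}^T$. The base and all singletons pass under both merge rules.

A pair has $F_t=e^{-1/2}<1$ if its signs differ at $t$. Otherwise it has $F_t=e^{-1/2}\cosh6>1$. Every summed triple has $|a_t|\ge3$, so $F_t\ge e^{-3/2}\cosh3>2$. Averaged triples pass by Lemma 1(b).

A triple is therefore rescued exactly when its types are not all equal. The uniform law attains (3), and two copies of each type form a fully rescued bank. This completes the proof of Theorem 1. □

## B Proof of the affine ceiling

**Upper bound.** Let $A_t=\{u:\ell_t(u)>0\}$. Singleton feasibility gives $\ell_t(x)<1$ for every adapter $x$. Thus $\ell_t(x+y)\ge1$ forces $x,y\in A_t$, and adding any $z\in A_t$ leaves the constraint violated.

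Let $\alpha_t$ be the probability that $t$ is the first constraint failed by $X+Y$, and put $\alpha=\sum_t\alpha_t$. Then $\alpha_t\le\mu(A_t)^2$. The probability that both $X+Y$ and $X+Y+Z$ are infeasible is at least

$$\sum_t\alpha_t\,\mu(A_t)\ge\sum_t\alpha_t^{3/2}\ge\frac{\alpha^{3/2}}{\sqrt T}.$$

This proves (4) when $\alpha\ge1/2$. Otherwise put $q=1-\alpha>1/2$ and add the disjoint event that no pair fails. By Lemma 3,

$$1-\rho(\mu)\ge\varphi(q):=q(2q-1)+\frac{(1-q)^{3/2}}{\sqrt T}.$$

For $q\in[1/2,1]$ and $T\ge2$, we have $\varphi'(q)=4q-1-\frac32\sqrt{(1-q)/T}\ge\frac14$. Hence $\varphi(q)\ge\varphi(1/2)=(8T)^{-1/2}$.

**Construction.** Let $p$ be the largest prime with $2p(p+1)\le T$. The prime number theorem gives $p=(1+o(1))\sqrt{T/2}$. Take two disjoint copies of the affine plane $\mathbb F_p^2$. Together they have $2p^2$ points and $2p(p+1)$ lines, with $p$ points on each line.

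Give each point its own basis vector as an adapter type. For each line, define a linear form equal to $2/3$ on its points and $-1$ on all other points. Repeat constraints to reach $T$.

All singletons pass. A pair fails a constraint exactly when both entries lie on its line. A triple fails it exactly when all three entries do. Every triple has two entries in the same plane, and these lie on a common line even if they coincide. Thus only triples contained in a line are unrescued. Under the uniform law,

$$1-\rho\le2p(p+1)\Big(\frac1{2p}\Big)^3=\frac{p+1}{4p^2}=\frac{1+o(1)}{\sqrt{8T}}.$$

**Fully rescued banks.** If a pair in such a bank fails constraint $t$, no third index has its adapter in $A_t$. Each constraint is therefore failed by at most one pair. The graph of feasible pairs is triangle-free, so by Mantel's theorem it has at most $\lfloor n^2/4\rfloor$ edges. Hence

$$T\ge\binom n2-\lfloor n^2/4\rfloor=\lfloor(n-1)^2/4\rfloor.$$

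This is equivalent to $n\le1+\lfloor\sqrt{4T+3}\rfloor$.

Conversely, split $n$ basis vectors into two groups whose sizes differ by at most one. For each pair within a group, use a form equal to $2/3$ on that pair and $-1$ elsewhere. There are $\lfloor(n-1)^2/4\rfloor$ such forms. All singletons and triples pass, and every triple contains a failing pair. □

## C Proof of the Ramsey equivalence

**Upper bound.** Color a feasible pair $0$, and color an infeasible pair by its first failed task. A triangle of color $0$ has no infeasible pair. A triangle of color $t\ge1$ fails task $t$ by Lemma 1. Thus $N\le\binom n3-M_{T+1}(n)$.

**Construction.** Fix a coloring of $K_n$ by $\{0,\dots,T\}$ with exactly $M_{T+1}(n)$ monochromatic triangles. Put

$$u_i=(1,i,i^2,\dots,i^6)\in\mathbb R^7.$$

Identify a polynomial $f$ of degree at most six with its coefficient vector, so that $\langle f,u_i\rangle=f(i)$. For task $t$, use the following polynomials.

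- For each $i\in[n]$, take $2-K(\xi-i)^6$.
- For distinct $i,j,k$ such that $ik$ does not have color $t$, take $Q(\xi)-K(\xi-i)^2(\xi-j)^2(\xi-k)^2$. Here $Q$ has degree at most two, with $Q(i)=Q(k)=2$ and $Q(j)=-3$.

Choose one $K$ so large that each polynomial is at most $-3$ at every point of $[n]$ not named in its definition. Then each polynomial equals $2$ on a set containing no pair of color $t$, and is at most $-3$ on the rest of $[n]$.

Let $m$ be the number of polynomials, so that $n\le m\le n^3$. Put $L=1+\log m$ and define

$$F_t(u)=\sum_f\exp\big(L\langle f,u\rangle\big).$$

This task is aligned. All its keys have last coordinate $-LK$, so its preference dimension is at most six. The realization in Section 3 has head dimension eight. We check each coalition size.

- The base has $F_t=m>1$.
- Singleton $i$ passes under both merge rules, because some polynomial has $f(i)=2$.
- If $ij$ has color $t$, then $f(i)+f(j)\le-1$ for every $f$. Hence $F_t(u_i+u_j)\le me^{-L}=e^{-1}$, and the pair fails.
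- A triple that is not monochromatic in color $t$ can be labeled so that $ik$ does not have color $t$. Its polynomial has $f(i)+f(j)+f(k)=1$, so the summed triple has $F_t\ge e^L>1$. The averaged triple passes by Lemma 1(b).

Every nonmonochromatic triple thus passes all tasks. It also contains a pair of nonzero color, which is infeasible. This proves (5), and the statement about fully rescued banks follows.

**Adapter laws.** Apply (5) to an iid bank, take expectations, and let $n\to\infty$. This gives $\rho(\mu)\le1-c_{T+1}$. The empirical laws of the constructed banks satisfy $\rho\ge6N/n^3\to1-c_{T+1}$. □

**The two-task example.** Split $K_5$ into two five-cycles, one for each task, and use the basis of $\mathbb R^5$ as adapter types. Each nonedge of a task's cycle gives that task one token. The token has base score zero, and its key equals $4$ at the two endpoints and $-6$ elsewhere.

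An edge of the cycle has $F\le5e^{-2}<1$. Every triple, with repetitions allowed, has two entries among the endpoints of some nonedge. That token has summed score at least $2$, so the triple passes. All triples with unequal types are therefore rescued, and the uniform law attains $24/25$.

## D Proofs of the additional consequences

### D.1 Proof of Proposition 1

Let $B_t$ consist of the triples whose summed merge fails task $t$. Lemma 1 gives (H1).

If $F_t(x+y)\le1<F_t(x+y+z)$, then $\langle k_j,z\rangle>0$ for some useful token $j$. Each halfspace $\{z:\langle k_j,z\rangle>0\}$ is $t$-independent, because two of its points have $F_t(z+z')>e^{\beta_j}\ge1$. Thus (H2) holds with $\kappa=m$, and Theorem 4 applies. □

### D.2 Proof of Proposition 2

Work under averaging, with $B_t$ as in Appendix A.2. Let $\delta_t$ be the infimum of $\mu\{z:(x,y,z)\in B_t\}$ over pairs $x\sim_ty$. If no such pair exists, set $\delta_t=0$; in that case $V$ itself is $t$-independent.

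Order the tasks so that $\delta_1\ge\dots\ge\delta_T$, and put $\delta_0=1$. Let $j\in\{0,\dots,T\}$ be the largest index with $\delta_j\ge2^{-j-1}$. For each $t>j$, Lemma 2 gives two disjoint $t$-independent sets that together miss mass at most $2^{-t-1}$. Their intersections form $2^{T-j}$ cells of total mass at least $1-2^{-j-1}$.

A pair within one cell is either feasible or conflicts on a task $t\le j$. In both cases, a random third adapter fails to give a rescue direction with probability at least $\delta_j$. By Cauchy–Schwarz,

$$1-\rho_\to(\mu)\ge\delta_j\,2^{j-T}\big(1-2^{-j-1}\big)^2.$$

For $j=0$ this equals $2^{-T-2}$. For $j\ge1$ it is at least $\frac9{32}2^{-T}>2^{-T-2}$.

In Appendix A.5, a direction is a rescue exactly when its first two types differ. This has probability $1-2^{-T}$. □

### D.3 Proof of Proposition 3

The useful keys of a scalar input lie on a segment whose endpoints $k_+,k_-$ are themselves keys. Partition $V$ into

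$$V_+=\{z:\langle k_+,z\rangle>0\},\qquad V_-=\{z:\langle k_-,z\rangle>0\}\setminus V_+,$$

and the remainder $V_0$. By alignment, no pair within $V_+$ or within $V_-$ fails this input. Adding an adapter from $V_0$ cannot increase $F$. So for three adapters in one part, failure of any pair implies failure of the triple.

Intersecting these partitions over the $T$ inputs gives at most $3^T$ cells. Within one cell, the triple fails every input that any of its pairs fails. Under a monotone rule it cannot be rescued. By convexity of the cube, three independent draws share a cell with probability at least $(3^T)^{-2}=9^{-T}$. □
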